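# CHANCE CONSTRAINED PROBLEMS: CONCAVE PENALTY REFORMULATION AND RELIABILITY OF ITS SOLUTIONS UNDER GENERAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We strengthen the asymptotic equivalence between programs with several joint chance constraints and programs with an expected penalty in the objective. We assume a compact decision set, lower semicontinuous data and one almost surely feasible point. The distribution is arbitrary. We construct a bounded concave transformation of the penalty, dependent on the problem, under which the violation probabilities of the global minimizers are $o(1/N)$ and even summable over the integer penalty parameters $N$. No single summable rate holds for all problems. For equicontinuous constraints, the minimizers are also optimal for their own violation probabilities, up to a factor in these probabilities which tends to one. For analytic constraints with an integrable Lipschitz constant, a Hölder objective and a subanalytic decision set, we characterize the concave transformations of the standard penalties which give asymptotic feasibility under every distribution.

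*Keywords:* chance constrained problems, penalty functions, asymptotic equivalence, rate of convergence, Łojasiewicz inequality

*Classification:* 90C15, 90C26

## 1. INTRODUCTION

Decisions must often be taken before the data which determine their feasibility are observed. A general model is

$$\min\{f(x):\ x\in X,\ g_{ji}(x,\omega)\le 0,\ i=1,\dots,k_j,\ j=1,\dots,m\},$$

where $X\subset\mathbb R^n$ and $\omega$ is a random vector. One can require each of the $m$ groups of constraints to hold with a prescribed probability. Alternatively, one can add an expected penalty for their violation, multiplied by a parameter $N$, to the objective, cf. [16].

Ermoliev et al. [12] proved that the two models are asymptotically equivalent for one chance constraint and a particular penalty. Branda and Dupačová [8] admitted a class of penalties. Our starting point is the theorem of Branda [5, Theorem 2.1] for several joint constraints. It assumes that $X$ is compact, $f$ is continuous, and

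(i) the constraints are almost surely continuous in $x$;

(ii) the penalties have a majorant with a finite moment of order $1+\kappa$, $\kappa>0$;

(iii) some point of $X$ is almost surely feasible;

(iv) $P(g_{ji}(x,\omega)=0)=0$ for all $x\in X$ and all $j,i$.

It concludes that the violation probabilities of the penalty solutions tend to zero, and it relates the optimal values by bounds with vanishing error terms. It gives no rate, and one of the error terms involves the unknown solution of the chance constrained problem. Discrete distributions were treated separately in [6, 7], where exact penalization is obtained from calmness.

Later results use further structure or other reformulations. Exact penalties for approximated or sampled chance constraints are studied under regularity conditions in [9, 15]. For finitely many scenarios and a fixed level, scaling the scenarios can make the Conditional Value at Risk (CVaR) approximation exact [13]. Under assumptions on the tails, the loss caused by the CVaR approximation at small levels is determined in [3, 11]. A violation probability of at most $1/N$ is classical in the special case of CVaR minimization [17].

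We prove three results.

1. Assumptions (ii) and (iv) can be dropped, and continuity weakened to lower semicontinuity, if the penalty is composed with a suitable concave function. The composed penalty stays in the class used in [5] and does not depend on $N$. We obtain an explicit sufficient $N$ and summable violation probabilities. For equicontinuous constraints, we also obtain asymptotic optimality of the attained risk.
2. For affine or analytic constraints, under the Lipschitz and geometric conditions of Theorem 3.1, asymptotic feasibility holds without (iv) for explicit penalties. In the analytic case we give a necessary and sufficient condition on the concave function.
3. Summability cannot be replaced by any single summable rate. Moreover, the penalty in the first result must depend on the problem. A penalty fixed in advance guarantees neither a rate nor asymptotic optimality, even under (i)–(iv).

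All results concern global minimizers. Sections 2, 3 and 4 contain them in this order, and Section 5 concludes the paper.

## 2. REFORMULATION

Let $f$ and $g_{ji}$ be real functions, with $g_{ji}(x,\cdot)$ measurable for each $x$. Throughout we assume:

**(A1)** $X$ is compact, and $f$ and, almost surely, all $g_{ji}(\cdot,\omega)$ are lower semicontinuous on $X$.

**(A2)** Some point of $X$ satisfies all the constraints almost surely.

Denote

$$q_j(x)=P\big(\max_i g_{ji}(x,\omega)>0\big),\qquad \epsilon(x)=(q_1(x),\dots,q_m(x)),\qquad q(x)=\sum_{j=1}^m q_j(x).$$

The chance constrained problem with levels $\epsilon=(\varepsilon_1,\dots,\varepsilon_m)\in[0,1]^m$ is

$$\psi_\epsilon=\min\{f(x):\ x\in X,\ q_j(x)\le\varepsilon_j,\ j=1,\dots,m\}.\tag{1}$$

Thus $\psi_0$ is the optimal value under almost sure constraints. For $e\ge0$ we put

$$D=\psi_0-\min_X f,\qquad \Delta(e)=\psi_0-\min\{f(x):\ x\in X,\ q(x)\le e\}\in[0,D].$$

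As in [5], a *penalty function* $\vartheta_j:\mathbb R^{k_j}\to\mathbb R_+$ is continuous, nondecreasing in each component, and vanishes exactly on $\mathbb R^{k_j}_-$. We write $p_j(x,\omega)=\vartheta_j(g_{j1}(x,\omega),\dots,g_{jk_j}(x,\omega))$.

A *profile* is a continuous, concave, nondecreasing function $\theta:\mathbb R_+\to\mathbb R_+$ which vanishes exactly at $0$. Each $\theta\circ\vartheta_j$ is again a penalty function, and the corresponding problem is

$$\varphi_N=\min_{x\in X}\big[f(x)+N\Phi(x)\big],\qquad \Phi(x)=\sum_{j=1}^m\mathbb E\big[\theta(p_j(x,\omega))\big].\tag{2}$$

For $N>0$, the symbol $x_N$ denotes an arbitrary optimal solution of (2). We first record the standard facts of the penalty method.

**Lemma 2.1.** For every profile, $q_j$ and $\Phi$ are lower semicontinuous, so the above minima are attained. We have $\Delta(e)\to0$ as $e\to0_+$. As $N\to\infty$,

$$f(x_N)\to\psi_0,\qquad \varphi_N\to\psi_0,\qquad N\Phi(x_N)\to0,$$

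and all cluster points of $x_N$ solve (1) with $\epsilon=0$.

P r o o f. Almost surely, $p_j(\cdot,\omega)$ is lower semicontinuous, and so are $\theta(p_j(\cdot,\omega))$ and the indicator of $\{p_j(\cdot,\omega)>0\}$. Fatou's lemma gives the first claim.

If $q(x^\nu)\to0$ or $\Phi(x^\nu)\to0$, every cluster point of $x^\nu$ is therefore almost surely feasible, and $\liminf f(x^\nu)\ge\psi_0$. This proves $\Delta(e)\to0$. The remaining claims follow from $f(x_N)+N\Phi(x_N)\le\psi_0$, which implies $\Phi(x_N)\le D/N$. □

The second part of the main theorem uses one more condition.

**(E)** The functions $g_{ji}(\cdot,\omega)$, with $\omega$ outside a null set, form an equicontinuous family on $X$.

It holds, for example, for jointly continuous constraints and a compactly supported distribution. Corollary 2.3 shows that it can always be arranged under (i).

**Theorem 2.2.** Assume (A1) and (A2). Let $\vartheta_1,\dots,\vartheta_m$ be any penalty functions and let $\delta\in(0,1)$. Then there is a profile $\theta\le1$ such that every choice of optimal solutions $x_N$, $N\ge1$, of (2) has the following properties.

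(a) The violation probabilities satisfy

$$q(x_N)\le\frac{(1+\delta)D}{N},\qquad \lim_{N\to\infty}Nq(x_N)=0,\qquad \sum_{N=1}^\infty q(x_N)\le(1+\delta)D.$$

In particular, $x_N$ is feasible for (1) with $\epsilon\in(0,1)^m$ whenever $N\ge\max\{1,(1+\delta)D/\min_j\varepsilon_j\}$.

(b) If (E) holds, there are $\delta_N\in[0,\delta]$ with $\delta_N\to0$ such that every $x\in X$ with $q(x)\le(1-\delta_N)q(x_N)$ satisfies $f(x)\ge f(x_N)$. In particular,

$$\psi_{\epsilon(x_N)}\ \le\ f(x_N)\ \le\ \psi_{(1-\delta_N)\epsilon(x_N)}.\tag{3}$$

The profile will be a series of capped linear functions, which are familiar from sparse optimization [14]. Building a perturbation as a series with successively chosen terms is in the spirit of the variational principle of [4].

P r o o f. *Step 1: Construction.* For $k\ge1$ put

$$\gamma=\delta/6,\qquad \gamma_k=\gamma/k,\qquad T_1=1,\qquad T_{k+1}=(1-\gamma_k)T_k,\qquad c_k=\gamma_kT_k.$$

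Since $\sum_k\gamma_k=\infty$, we have $T_k\to0$ and $\sum_{l\ge k}c_l=T_k$. For $t>0$ let

$$H(x,t)=\sum_{j=1}^m\mathbb E\big[\min\{1,p_j(x,\omega)/t\}\big].$$

This function is lower semicontinuous in $x$ by Lemma 2.1, and it increases to $q(x)$ as $t\downarrow0$.

Under (E), the quantity

$$b(e)=\sup\{\operatorname{ess\,sup}p_j(x,\cdot):\ x\in X,\ q(x)\le e,\ j=1,\dots,m\}$$

tends to zero as $e\to0_+$. Indeed, let $q(x^\nu)\to0$ and, by compactness, $x^\nu\to\bar x$. Then $q(\bar x)=0$. By (E), there are constants $\mu_\nu\to0$ with $g_{ji}(x^\nu,\omega)\le\mu_\nu$ almost surely. Hence $p_j(x^\nu,\omega)\le\vartheta_j(\mu_\nu,\dots,\mu_\nu)\to0$.

Starting from $e_0=t_0=1$, we choose $e_1,t_1,e_2,t_2,\dots$ in this order, and we write $H_l=H(\cdot,t_l)$. At stage $k$, take $e_k\in(0,e_{k-1}/2]$ so small that

$$\Delta(e_k)\le D\,T_{k+2}^{1/\gamma}\qquad\text{and, if (E) holds,}\qquad b(e_k)\le c_kt_{k-1}.\tag{4}$$

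Set $s_k=\gamma_ke_k$ and $\eta_k=c_{k+1}s_k/4$.

For each $y\in X$ choose $t(y)>0$ with $H(y,t(y))>q(y)-\eta_k$. Consider the points $x\in X$ which satisfy

$$f(x)>f(y)-\eta_k,\qquad H_l(x)>H_l(y)-\eta_k\ \ (1\le l<k),\qquad H(x,t(y))>q(y)-\eta_k.$$

They form a relatively open neighbourhood of $y$. Finitely many such neighbourhoods cover $X$. Let $t_k$ be the minimum of $t_{k-1}/2$ and the corresponding numbers $t(y)$. Then for every $x\in X$ there is $y\in X$ with

$$f(y)\le f(x)+\eta_k,\qquad H_l(y)\le H_l(x)+\eta_k\ \ (1\le l<k),\qquad q(y)\le H_k(x)+\eta_k.\tag{5}$$

Define

$$\theta(u)=\sum_{k=1}^\infty c_k\min\{1,u/t_k\}.$$

The series converges uniformly, so $\theta$ is a profile bounded by $1$. Moreover, $\Phi=\sum_kc_kH_k$.

*Step 2: Very small violations are unlikely at a minimizer.* Fix $N\ge1$ and $k\ge1$, and take $y$ from (5) for $x=x_N$. Using $H_l(y)\le q(y)$ for $l\ge k$, we get

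$$\begin{aligned}\Phi(y)&\le\sum_{l<k}c_lH_l(x_N)+T_kH_k(x_N)+\eta_k\\&=\Phi(x_N)-\sum_{l>k}c_l\big(H_l(x_N)-H_k(x_N)\big)+\eta_k.\end{aligned}$$

Optimality of $x_N$ gives $\Phi(x_N)-\Phi(y)\le(f(y)-f(x_N))/N\le\eta_k$. All terms of the last sum are nonnegative, so

$$H_{k+1}(x_N)-H_k(x_N)\le2\eta_k/c_{k+1}=s_k/2.$$

This holds for every $k$. Since $s_{k+1}\le s_k/2$ and $H_l\uparrow q$, summation yields

$$q(x_N)-H_k(x_N)\le s_k\qquad\text{for all }k\ge1.$$

If $q(x_N)>0$, let $k=k(N)$ be the least index $k\ge1$ with $e_k\le q(x_N)$. Then $s_k\le\gamma_kq(x_N)$, and therefore

$$\Phi(x_N)\ge T_kH_k(x_N)\ge T_{k+1}\,q(x_N).\tag{6}$$

*Step 3: Proof of (a).* Put $\Gamma_N=\psi_0-\varphi_N\ge0$, with $\varphi_0=\min_Xf$ and $\Gamma_0=D$. Further put

$$d_N=\psi_0-f(x_N)=\Gamma_N+N\Phi(x_N).$$

Suppose that $q(x_N)>0$, and let $k=k(N)$. Then $0<d_N\le\Delta(q(x_N))\le D$. If $k\ge2$, then $q(x_N)<e_{k-1}$, and (4) gives $T_{k+1}\ge(d_N/D)^\gamma$. If $k=1$, then $T_{k+1}=1-\gamma$. In both cases (6) implies

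$$q(x_N)\le\frac{D^\gamma}{1-\gamma}\,d_N^{-\gamma}\,\Phi(x_N).\tag{7}$$

Hence $Nq(x_N)\le D^\gamma d_N^{1-\gamma}/(1-\gamma)$. The right-hand side is at most $(1+\delta)D$, and it tends to zero by Lemma 2.1.

Now let $N$ be an integer. Inserting $x_N$ into the problem with parameter $N-1$ gives $\Gamma_N+\Phi(x_N)\le\Gamma_{N-1}$. Also $\Gamma_N+\Phi(x_N)\le d_N$. Consequently,

$$d_N^{-\gamma}\Phi(x_N)\le\int_{\Gamma_N}^{\Gamma_N+\Phi(x_N)}s^{-\gamma}\,\mathrm ds\le\int_{\Gamma_N}^{\Gamma_{N-1}}s^{-\gamma}\,\mathrm ds.$$

The sequence $\Gamma_N$ is nonincreasing. Summing (7) over the integers $N$ with $q(x_N)>0$, we obtain

$$\sum_{N=1}^\infty q(x_N)\le\frac{D^\gamma}{1-\gamma}\int_0^Ds^{-\gamma}\,\mathrm ds=\frac{D}{(1-\gamma)^2}\le(1+\delta)D.$$

*Step 4: Proof of (b).* Set $\delta_N=0$ if $q(x_N)=0$, and $\delta_N=\delta/k(N)$ otherwise. Since $e_{k(N)}\le q(x_N)\to0$, we have $\delta_N\to0$.

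Let $q(x)\le(1-\delta_N)q(x_N)$. By optimality of $x_N$, it suffices to prove $\Phi(x)\le\Phi(x_N)$. This is clear if $q(x_N)=0$. If $k(N)=1$, then (6) gives

$$\Phi(x)\le q(x)\le(1-\gamma)q(x_N)\le\Phi(x_N).$$

Let $k=k(N)\ge2$. Then $q(x)\le e_{k-1}$, so $p_j(x,\omega)\le b(e_{k-1})$ almost surely. By (4),

$$\theta(b(e_{k-1}))\le\sum_{l\le k-2}c_l\frac{c_{k-1}t_{k-2}}{t_l}+T_{k-1}\le c_{k-1}+T_{k-1}=(1+\gamma_{k-1})T_{k-1}.$$

Since $\delta/k\ge3\gamma_{k-1}$, it follows that

$$\begin{aligned}\Phi(x)&\le(1+\gamma_{k-1})(1-3\gamma_{k-1})\,T_{k-1}\,q(x_N)\\&\le(1-\gamma_{k-1})^2\,T_{k-1}\,q(x_N)\le T_{k+1}\,q(x_N)\le\Phi(x_N).\end{aligned}$$

This proves the first claim of (b), and with it the upper bound in (3). The lower bound holds because $x_N$ is feasible for the levels $\epsilon(x_N)$. □

Dividing the constraints by a positive function of $\omega$ does not change (1). This freedom was exploited for finitely many scenarios in [13]. Here it removes condition (E).

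**Corollary 2.3.** Assume (A1), (A2) and (i). There is a finite random variable $W\ge1$ such that both parts of Theorem 2.2 hold when the penalties are applied to $g_{ji}/W$.

P r o o f. Let $\mu_l(\omega)$ be the supremum of $|g_{ji}(x,\omega)-g_{ji}(y,\omega)|$ over all $j,i$ and all $x,y\in X$ with $\|x-y\|<1/l$. It is measurable, because a countable dense subset of $X$ gives the same supremum. Almost surely it is finite and tends to zero as $l\to\infty$.

Choose $l_r$ with $P(\mu_{l_r}>2^{-r})\le2^{-r}$. By the Borel–Cantelli lemma, $W=1+\sup_r2^r\mu_{l_r}$ is almost surely finite, and we set $W=1$ on the exceptional set. The functions $g_{ji}/W$ vary by at most $2^{-r}$ over distances below $1/l_r$. Thus they satisfy (E). □

**Remark 2.4.** The bounds of [5, Theorem 2.1] are retained. With $x_\epsilon$ optimal for (1), they are instances of

$$\psi_{\epsilon(x_N)}+N\Phi(x_N)\le\varphi_N\le\psi_\epsilon+N\Phi(x_\epsilon),$$

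which follows from the definitions. Their error terms are $N\Phi(x_N)$ and $\varepsilon_{\max}^{-\eta}\Phi(x_\epsilon)$, where $0<\eta<1/2$ and $\varepsilon_{\max}=\max_j\varepsilon_j$. The first tends to zero by Lemma 2.1. The second is at most $m\varepsilon_{\max}^{1-\eta}$, because $\theta\le1$.

Estimate (3) says more than the vanishing of these terms. It bounds the *relative* excess of risk, which can be unbounded under (i)–(iv), see Proposition 4.2.

## 3. PENALTY FUNCTIONS INDEPENDENT OF THE DISTRIBUTION

The profile in Theorem 2.2 comes from a compactness argument. We now look for explicit profiles which give asymptotic feasibility without (iv). In this section we add the following assumption.

**(A3)** Each $\vartheta_j(u)$ is $\sum_i[u_i]^+$ or $\max_i[u_i]^+$. Almost surely, $|g_{ji}(x,\omega)-g_{ji}(y,\omega)|\le L(\omega)\|x-y\|$ for all $x,y\in X$ and all $j,i$, where $\mathbb E[L]<\infty$.

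For deterministic analytic programs, the Łojasiewicz inequality shows that a suitable power of the violation is an exact penalty [10, 19]. We use the same inequality. With infinitely many scenarios, however, a different condition on the profile appears.

**Theorem 3.1.** Assume (A1)–(A3). Then $q(x_N)\to0$ as $N\to\infty$, for every choice of optimal solutions, in each of the following cases.

(a) $X$ is a finite union of polytopes, $f$ is Lipschitz, the functions $g_{ji}(\cdot,\omega)$ are affine, and $\theta$ is any profile, for instance $\theta(u)=u$.

(b) $X$ is subanalytic, $f$ is Hölder continuous, the functions $g_{ji}(\cdot,\omega)$ are almost surely real analytic on a neighbourhood of $X$, and the profile satisfies

$$\limsup_{u\to0_+}\frac{\theta(u)}{\theta(u^2)}<\infty.\tag{8}$$

Conversely, suppose that a profile violates (8). Then there is a problem satisfying (A1)–(A3), with $X=[0,1]^2$, a linear objective and one random convex constraint of degree at most two, such that $q(x_N)\ge1/2$ for all $N>0$ and all optimal solutions.

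Condition (8) holds for the profile

$$\theta(u)=\frac1{2+[\ln(1/u)]^+},\qquad\theta(0)=0.$$

It fails for every power $u^o$, $0<o\le1$. Both cases of the theorem admit bounded integer variables, and neither needs a constraint qualification.

### 3.1. A comparison lemma

Suppose that the conclusion of (a) or (b) fails. By Lemma 2.1, there are $N_\nu\to\infty$ and corresponding optimal solutions $x^\nu$ with

$$x^\nu\to x^*,\qquad q(x^*)=0,\qquad\inf_\nu q(x^\nu)>0.\tag{9}$$

In particular, $x^\nu\ne x^*$. In both cases we will contradict the next lemma.

**Lemma 3.2.** Assume (A1)–(A3), and let $x^\nu$ be optimal for (2) with $N_\nu\to\infty$. There are no $y^\nu\in X$ and $\sigma_\nu>0$ which satisfy all of the following:

(C1) $q(y^\nu)\to0$;

(C2) $\liminf_\nu P\big(\max_{j,i}g_{ji}(x^\nu,\omega)\ge\sigma_\nu\big)>0$;

(C3) $\theta(\|y^\nu-x^\nu\|)+|f(y^\nu)-f(x^\nu)|=O(\theta(\sigma_\nu))$.

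P r o o f. Suppose that they exist. Let $\pi$ be the lower limit in (C2), and let $V_\nu$ be the event that some constraint is violated at $y^\nu$. A profile is subadditive and satisfies $\theta(au)\le(1+a)\theta(u)$ for $a\ge0$. Therefore

$$\theta(p_j(y^\nu,\omega))-\theta(p_j(x^\nu,\omega))\le(1+k_jL(\omega))\,\theta(\|y^\nu-x^\nu\|).$$

Since $P(V_\nu)\to0$ and $L$ is integrable, the event $V_\nu$ contributes at most $o(\theta(\sigma_\nu))$ to $\Phi(y^\nu)-\Phi(x^\nu)$.

Outside $V_\nu$, all penalties at $y^\nu$ vanish. On the event in (C2), the total penalty at $x^\nu$ is at least $\theta(\sigma_\nu)$. Thus

$$\Phi(y^\nu)-\Phi(x^\nu)\le-\tfrac\pi2\,\theta(\sigma_\nu)$$

for large $\nu$. By (C3) and $N_\nu\to\infty$, the point $y^\nu$ is eventually strictly better than $x^\nu$ in (2), a contradiction. □

We will also use that $u=O(\theta(u))$ as $u\to0_+$, which follows from concavity.

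### 3.2. Affine constraints

P r o o f  of Theorem 3.1(a). Assume (9). Passing to a subsequence, we may suppose that all $x^\nu$ lie in one of the polytopes and have the standard lexicographic expansion

$$x^\nu=x^*+\sum_{s=1}^R\lambda_s^\nu v_s,\qquad\lambda_s^\nu>0,\qquad\lambda_s^\nu/\lambda_{s-1}^\nu\to0.$$

Here $\lambda_0^\nu=1$, and $v_1,\dots,v_R$ are orthonormal. To obtain the expansion, take a limit $v_1$ of the normalized vectors $x^\nu-x^*$ and subtract their components along $v_1$. Repeat with the remainders until they vanish along a subsequence.

For an affine function $h$, put $h_0=h(x^*)$ and $h_s=\langle\nabla h,v_s\rangle$. Call $h$ *positive of order $s$* if $h_0=\dots=h_{s-1}=0<h_s$. In that case $h(x^\nu)/\lambda_s^\nu\to h_s$. For $1\le r\le R+1$ let

$$y_r^\nu=x^*+\sum_{1\le s<r}\lambda_s^\nu v_s,\qquad\text{so that}\qquad h(y_r^\nu)=\sum_{0\le s<r}h_s\lambda_s^\nu.$$

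If $h$ is not positive of any order $s<r$, then $h(y_r^\nu)\le0$ for large $\nu$.

We have $y_{R+1}^\nu=x^\nu$ and $q(x^\nu)\not\to0$. Hence there is a least $r\le R$ such that, with positive probability, some $g_{ji}(\cdot,\omega)$ is positive of order $r$. Since $q(x^*)=0$, we have $r\ge1$. Put $y^\nu=y_r^\nu$.

The affine functions which define the polytope are nonpositive at all $x^\nu$, so they are not positive of any order. Thus $y^\nu\in X$ for large $\nu$. Minimality of $r$ and dominated convergence give (C1). Condition (C2) holds with $\sigma_\nu=c\lambda_r^\nu$ for a sufficiently small $c>0$. Finally, $\|y^\nu-x^\nu\|=O(\sigma_\nu)$ and $\sigma_\nu\to0$, which give (C3). This contradicts Lemma 3.2. □

### 3.3. Analytic constraints

We need two classical facts.

- The ring $\mathcal O$ of germs of real analytic functions at $x^*\in\mathbb R^n$ is a Noetherian local ring of Krull dimension $n$, see [18].
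- Let $K$ be compact and subanalytic, and let $\tau:K\to\mathbb R_+$ be continuous and subanalytic with a nonempty zero set $Z$. Then $\operatorname{dist}(x,Z)\le C\tau(x)^c$ on $K$ for some $C,c>0$. This is the Łojasiewicz inequality [2, Theorem 6.4].

The next lemma shows that, along a subsequence and up to powers, analytic functions tend to zero at no more than $n$ different speeds. It is a sequential counterpart of the bound on the rank of a valuation, cf. [1].

**Lemma 3.3.** Let $x^\nu\to x^*$ and $x^\nu\ne x^*$. After passing to a subsequence, there are ideals $I_0\supset\dots\supset I_R$ of $\mathcal O$, with $1\le R\le n$ and $I_0$ maximal, and finite sets of their generators with the following properties.

Let $\tau_r(x)$ be the largest absolute value of the generators of $I_r$ at $x$, and let $\tau_r^\nu=\tau_r(x^\nu)$. Then $\tau_R^\nu=0$. For $r<R$ we have $\tau_r^\nu\in(0,1)$, $\tau_r^\nu\to0$, and

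($\alpha$) if $h\in I_{r+1}$, then for every $M\in\mathbb N$, $|h(x^\nu)|\le(\tau_r^\nu)^M$ for all large $\nu$;

($\beta$) if $h\in\mathcal O\setminus I_{r+1}$, then for some $M\in\mathbb N$, $|h(x^\nu)|\ge(\tau_r^\nu)^M$ for all large $\nu$.

P r o o f. Generate $I_0$ by the coordinates of $x-x^*$, so that $\tau_0^\nu>0$. Suppose that $I_0,\dots,I_r$ and their generators have been chosen. If $\tau_r^\nu=0$ infinitely often, pass to that subsequence and stop with $R=r$. Otherwise we may assume $\tau_r^\nu\in(0,1)$, since $I_r\subset I_0$ implies $\tau_r^\nu\to0$.

For an infinite set $S$ of indices, let $J(S)$ consist of the germs $h$ such that, for every $M$, the inequality $|h(x^\nu)|\le(\tau_r^\nu)^M$ holds for all large $\nu\in S$. This is a proper ideal. As $\mathcal O$ is Noetherian, some $J(S)$ is maximal among these ideals. Pass to this $S$ and put $I_{r+1}=J(S)$. Then ($\alpha$) holds.

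Suppose that the conclusion of ($\beta$) fails for a germ $h$. Then there are $\nu_1<\nu_2<\dots$ in $S$ with $|h(x^{\nu_M})|<(\tau_r^{\nu_M})^M$. The ideal $J(\{\nu_1,\nu_2,\dots\})$ contains both $J(S)$ and $h$. By maximality, $h\in I_{r+1}$. This proves ($\beta$).

By ($\alpha$) and ($\beta$), the complement of $I_{r+1}$ is closed under multiplication. Hence $I_{r+1}$ is prime.

Next, $I_{r+1}\subset I_r$. For $r=0$ this holds because $\mathcal O$ is local. For $r\ge1$, the previous stage gives $\tau_r^\nu\le\tau_{r-1}^\nu$ eventually. The values of a germ in $I_{r+1}$ are then eventually smaller than each power of $\tau_{r-1}^\nu$, and ($\beta$) at the previous stage places the germ in $I_r$.

The inclusion is strict, since otherwise ($\alpha$) would give $\tau_r^\nu\le(\tau_r^\nu)^2$. All the properties persist along subsequences. A strictly decreasing chain of prime ideals of $\mathcal O$ has length at most $n$, so the construction stops with $R\le n$. □

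P r o o f  of Theorem 3.1(b). Assume (9) and apply Lemma 3.3. The *rank* of a germ $h$ is the largest $s$ with $h\in I_s$, or $-1$ if $h(x^*)\ne0$. By ($\alpha$) and ($\beta$), the rank of $g_{ji}(\cdot,\omega)$ is measurable in $\omega$.

Let $A_s^\nu$ be the event that some constraint of rank $s$ is violated at $x^\nu$. Constraints of rank $-1$ are almost surely negative at $x^*$. Constraints of rank $R$ vanish at $x^\nu$ for large $\nu$. Hence $P(A_{-1}^\nu)\to0$ and $P(A_R^\nu)\to0$.

Pass to a subsequence along which all $P(A_s^\nu)$ converge. Since $q(x^\nu)\le m\sum_sP(A_s^\nu)$, there is a least $r$ with $\pi:=\lim P(A_r^\nu)>0$, and $0\le r<R$.

Apply the Łojasiewicz inequality to $\tau_r$ on the intersection of $X$ with a small closed ball centred at $x^*$. We obtain $y^\nu\in X$ such that

$$\tau_r(y^\nu)=0,\qquad\|y^\nu-x^\nu\|\le C(\tau_r^\nu)^c.\tag{10}$$

In particular, $y^\nu\to x^*$. We verify the three conditions of Lemma 3.2.

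*Condition (C1).* Fix $\omega$ outside a null set and let $h=g_{ji}(\cdot,\omega)$. If $h\in I_r$, then near $x^*$ the function $h$ is a combination of the generators of $I_r$. Thus $h(y^\nu)=0$ for large $\nu$.

If $h\notin I_r$, then $|h(x^\nu)|/(\tau_r^\nu)^c\to\infty$. For $r=0$ this follows from $h(x^*)\ne0$. For $r\ge1$, properties ($\beta$) and ($\alpha$) give an $M$ such that eventually

$$|h(x^\nu)|\ge(\tau_{r-1}^\nu)^M,\qquad(\tau_r^\nu)^c\le(\tau_{r-1}^\nu)^{M+1}.$$

By (10) and (A3), $h(y^\nu)$ and $h(x^\nu)$ therefore have the same sign for large $\nu$.

Dominated convergence now yields $q(y^\nu)\le m\sum_{s<r}P(A_s^\nu)+o(1)$. This tends to zero by the choice of $r$.

*Condition (C2).* Let $\Omega_M$ be the event that every constraint of rank $r$ satisfies $|g_{ji}(x^\nu,\omega)|\ge(\tau_r^\nu)^M$ for all $\nu\ge M$. By ($\beta$), these events increase to an event of probability one. Fix $M$ with $P(\Omega_M)>1-\pi/2$ and put $\sigma_\nu=(\tau_r^\nu)^M$. For $\nu\ge M$, the event in (C2) contains $A_r^\nu\cap\Omega_M$. Its probability thus has lower limit at least $\pi/2$.

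*Condition (C3).* Iterating (8) gives $\theta(u^a)=O(\theta(u))$ as $u\to0_+$, for every $a>0$. Hence also $u^a=O(\theta(u))$. By (10) and the Hölder continuity of $f$, both $\|y^\nu-x^\nu\|$ and $|f(y^\nu)-f(x^\nu)|$ are $O(\sigma_\nu^a)$ for some $a>0$. Thus (C3) holds, and Lemma 3.2 is contradicted. □

### 3.4. Necessity of the growth condition

P r o o f  of the converse in Theorem 3.1. Let $P(\omega=k)=\pi_k=2^{-k-1}$ for $k=0,1,\dots$ Since (8) fails, there are $u_k\in(0,1)$, $k\ge1$, with

$$u_{k+1}\le u_k/4,\qquad\theta(u_k^2)<\pi_k\theta(u_k).$$

For $(x,z)\in[0,1]^2$ put

$$f(x,z)=-x,\qquad g((x,z),0)=z^2,\qquad g((x,z),k)=u_k(2^kx-1)-z\quad(k\ge1).$$

The origin is almost surely feasible and the Lipschitz constants are bounded, so (A1)–(A3) hold.

Let $a_k=2^{1-k}$. The point $(a_k,u_k)$ satisfies the constraint in every scenario $l\ge1$. Indeed, for $l<k$ we have $2^la_k\le1$. For $l=k+d$ with $d\ge0$, we have $u_l(2^{d+1}-1)\le4^du_l\le u_k$. Consequently,

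$$\Phi(a_k,u_k)=\tfrac12\theta(u_k^2)<\pi_k\theta(u_k)\le\Phi(a_k,0).$$

Fix $N>0$. By this inequality, no point $(a_k,0)$ is optimal. The origin is not optimal either, because the objective of (2) at $(a_k,u_k)$ is below $a_k(-1+N\theta(u_k)/4)$, which is negative for large $k$.

On each segment $[a_{k+1},a_k]\times\{0\}$, every scenario gives an affine function which does not change sign. The objective of (2) is therefore concave there. If the segment contained an optimal point, one of its endpoints would be optimal, which we have excluded.

Thus every optimal solution has $z>0$. It violates the constraint in the scenario $\omega=0$, which has probability $1/2$. □

## 4. SHARPNESS OF THE MAIN THEOREM

In this section $m=k_1=1$, $\omega$ is uniform on $(0,1)$, and $N$ is an integer. We absorb the profile into the penalty function $\vartheta$, so that $\Phi(x)=\mathbb E[\vartheta(g(x,\omega))]$. The problems constructed below satisfy (E) and all assumptions of [5, Theorem 2.1].

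**Proposition 4.1.** For every summable sequence $\rho_N>0$, there is such a problem in which $q(x_N)=O(\rho_N)$ fails for every penalty function and every choice of optimal solutions.

P r o o f. Put $S_N=\sum_{M\ge N}\rho_M$. Take $X=[0,1]$, $g(x,\omega)=x-\omega$, and a continuous decreasing $f$ with

$$f(0)=0,\qquad f(N^{-2})=-\sqrt{S_N}-N^{-1/2}\quad(N\ge1).$$

Then $q(x)=x$, $\psi_0=0$ and $\Phi(x)\le\vartheta(1)x$.

We have $\varphi_{N+1}-\varphi_N\le\Phi(x_N)\le\vartheta(1)q(x_N)$ and $\varphi_N\to0$. Hence $q(x_N)=O(\rho_N)$ would imply $-\varphi_N=O(S_N)$. However, inserting $x=N^{-2}$ into (2) gives

$$-\varphi_N\ge\sqrt{S_N}+N^{-1/2}-\vartheta(1)/N\ge\sqrt{S_N}$$

for large $N$. This is a contradiction, since $S_N\to0$. □

**Proposition 4.2.** For every penalty function $\vartheta$ and every positive sequence $\rho_N\to0$, there is such a problem in which, for all large $N$ and all optimal solutions,

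$$q(x_N)\ge\rho_N\qquad\text{and}\qquad f(x_N)>\psi_\varepsilon\quad\text{for every }\varepsilon\in(q(x_N)^2,1].$$

P r o o f. Let $B(x)=\int_0^{x^2}\vartheta(s)\,\mathrm ds$. For $x\in(0,1]$, let $a(x)$ be the largest number in $(0,1]$ such that

$$\vartheta(a(x))\le B(x)/2,\qquad\vartheta(a(x))\le\rho_N/N\quad\text{for all }N\text{ with }2\rho_N\ge x.$$

Only finitely many conditions occur for each $x$. Hence $a$ is well defined, and it is nondecreasing. On $X=[0,1]\times\{0,1\}$ put

$$f(x,z)=-x,\qquad g((x,0),\omega)=a(\omega)(x-\omega),\qquad g((x,1),\omega)=x^2-\omega.$$

Then $q(x,0)=x$ and $q(x,1)=x^2$. For $x>0$,

$$\Phi(x,0)\le\vartheta(a(x))<B(x)=\Phi(x,1).$$

For large $N$, the point $(2\rho_N,0)$ belongs to $X$ and shows that $\varphi_N\le-\rho_N$. Every optimal solution $(x,z)$ therefore has $x\ge\rho_N$, and hence $z=0$. Its violation probability equals $x$.

By Lemma 2.1, $x<1$ for large $N$. If $\varepsilon>x^2$, a point $(x',1)$ with $x'$ slightly larger than $x$ is feasible at level $\varepsilon$ and has a smaller cost. □

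## 5. CONCLUSION

For a compact decision set, lower semicontinuous data and an almost surely feasible point, a suitable penalty gives asymptotic equivalence under every distribution, with summable violation probabilities. For continuous constraints, after a scaling of the scenarios, the penalty solutions are also asymptotically optimal for the risk which they attain. This does not mean that every prescribed level is attained by some $N$.

The penalty with these guarantees necessarily depends on the problem. Our construction of it is not an algorithm, and it need not preserve convexity. If only asymptotic feasibility is required, explicit penalties suffice under the assumptions of Theorem 3.1: the usual ones for affine constraints, and a logarithmic one for analytic constraints.
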